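# A Midpoint Law for Safe Exploration in Linear Gaussian Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning recommends alterations whose posterior probability of avoiding an undesired future reaches a required level, and learns from their outcomes. How high can this level be set before learning stops? We answer this question for linear models with Gaussian noise, a fixed context, a convex desired set, and a status quo whose outcome law is known. With at least two actionable variables, the threshold is the *midpoint* between the success probabilities of the status quo and of the currently best alteration. For every $\alpha<1/2$, we give a policy that delivers a fraction $\alpha$ of the best posterior improvement in every round and almost surely attains the success rate of an agent who knows the model. This holds for every prior with a density, a finite fourth moment, and a nonzero expected gradient at the status quo. For every $\alpha>1/2$, there are such instances on which every policy making this promise stops learning with probability close to one. Maximizing mutual information can stop learning even at $\alpha=0$. For a scalar outcome, a Gaussian prior, unrestricted alterations and a bounded desired interval, under a local concavity condition, we also show that the optimal Bayesian regret is logarithmic for all $\alpha\le1/2$.

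## 1 Introduction

A forecast of a bad outcome is most useful when something can be done about it. The avoiding undesired future (AUF) problem of Qin, Wang and Zhou [1], building on Zhou [2], asks how to alter actionable variables so that an outcome falls into a desired set. The effects of alterations are unknown, and every experiment is also a real decision. Qin et al. therefore require each alteration to have posterior success probability at least $\tau$. Among the alterations that qualify, they choose the most informative one. The choice of $\tau$ is left to the user, and whether the procedure ever finds the best alteration is left open.

Consider a store that has kept its discount and advertising budget fixed for years. The manager knows how often this *status quo* meets the sales target, but has only weak evidence about the effect of a change. If $\tau$ is below the status quo's success probability, the learner may knowingly make a month worse. If $\tau$ is a fixed number above it, possibly no alteration qualifies. A promise that can always be kept is a relative one: each month receives at least a fraction $\alpha$ of the best improvement available under current beliefs.

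Such a promise creates a feedback loop. Weak evidence permits only small alterations, and small alterations produce little evidence. The total information ever collected can then be finite. We determine when this can be prevented. Our contributions are as follows:

1. **Learning below the midpoint.** With at least two actionable variables, every $\alpha<1/2$ is compatible with almost sure convergence to the optimal success rate. The model is linear with Gaussian noise, and the desired set is any convex set. The prior needs a density, a finite fourth moment and a nonzero expected gradient. For $\alpha=0$, a nondegeneracy condition replaces the density (Thm. 5).
2. **Traps above the midpoint.** For every $\alpha>1/2$, there are instances satisfying these assumptions on which all policies fail. With one actionable variable, even $\alpha=0$ can be fatal (Thm. 6).
3. **Failure of information maximization.** For every $\alpha$ and any number of actionable variables, there are instances on which choosing the most informative qualifying alteration fails (Thm. 6).
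4. **Optimal regret.** In the scalar Gaussian setting of Section 4.4, the optimal regret is $\Theta(\min\{T,\log(T/r_1)\})$ for every $\alpha\in[0,1/2]$, where $r_1$ measures the initial evidence (Thm. 7).

## 2 Linear Rehearsal Models with a Status Quo

Fix a context and $k$ actionable variables with standing values $z^0$. In round $t$, the agent sets them to $z^0+u_t$ and observes the remaining $h$ variables. In a linear structural rehearsal model, these variables are affine in $u_t$, plus Gaussian noise whose covariance does not depend on $u_t$ (see [1, Prop. 5]). We assume that their law at $u=0$ is known and nondegenerate. After centering and whitening,

$$O_t=Bu_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,I_h)\ \text{ independently}. \tag{1}$$

The matrix $B\in\mathbb R^{h\times k}$ of total effects is unknown and has a prior $\pi$. Uncertainty about the rehearsal graph and its parameters enters only through $\pi$.

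A round succeeds if $O_t\in\mathcal S$, where $\mathcal S$ is closed and convex. Unless stated otherwise, $u_t$ lies in a compact convex set $U$ with $0$ in its interior, such as a box. We rescale so that $U$ contains the unit ball. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. Define

$$\varphi(y)=\mathbb P(y+\varepsilon\in\mathcal S),\qquad p_0=\varphi(0),\qquad g=\nabla\varphi(0).$$

The function $\varphi$ is log-concave [3] and real analytic. Its derivatives of each order are bounded, with $|\nabla\varphi|\le1/2$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. We assume $g\neq0$, since otherwise the status quo is optimal.

The *gain* of an alteration is $f_B(u)=\varphi(Bu)-p_0$. Its gradient at the status quo is $\theta=B^\top g$.

## 3 The Safe AUF Problem

Let $\mathbb E_t$ denote expectation given the history before round $t$. The posterior gain, its maximum, and its gradient at the status quo are

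$$F_t(u)=\mathbb E_tf_B(u),\qquad G_t=\sup_{u\in U}F_t(u)\ge0,\qquad m_t=\mathbb E_t\theta .$$

**Definition 1** (Safety). A possibly randomized policy is *$\alpha$-safe* if, almost surely, $F_t(u_t)\ge\alpha G_t$ in every round.

This is the success constraint of [1, Eq. (6)] with level

$$\tau_t=(1-\alpha)\,p_0+\alpha\,(p_0+G_t).$$

It applies to the alteration actually played. The case $\alpha=0$ is the fixed level $\tau=p_0$, the case $\alpha=1$ forces greedy play, and $\alpha=1/2$ is the midpoint.

**Definition 2** (Learning). A policy *learns* if, almost surely,

$$\frac1T\sum_{t\le T}\mathbb I(O_t\in\mathcal S)\longrightarrow p^*(B):=\sup_{u\in U}\varphi(Bu).$$

Probabilities include the draw of $B$. If $\pi$ has a positive density, a policy that learns therefore does so for Lebesgue-almost every true $B$, even when the initial evidence points the wrong way.

## 4 Sideways Rehearsal

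We first explain informally where $1/2$ comes from. Take a scalar outcome, whitened coordinates, and weak evidence. Then $F_t$ is nearly a concave quadratic, and the safe set is nearly a ball around the greedy alteration. Seen from the origin, this ball has half-angle $\arccos\sqrt\alpha$.

An alteration at angle $\psi$ to $m_t$ moves $m_t$ by a centered random step at the same angle. For small steps, the drift of $\log|m_t|$ is proportional to $\sin^2\psi-\cos^2\psi$. Evidence therefore decays if $\psi<45^\circ$ and grows if $\psi>45^\circ$. The safe ball reaches $45^\circ$ exactly when $\alpha\le1/2$. Its most informative point has $\psi=0$.

In general, the posterior is not Gaussian, $F_t$ is not concave, and the steps are not small relative to $m_t$. The construction below handles these issues. All proofs are in Appendix A.

### 4.1 Sideways Alterations

The first lemma makes the $45^\circ$ rule valid for Gaussian steps of any size.

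**Lemma 3.** *Let $\nu\in\mathbb R^k$ be a unit vector and $Z\sim\mathcal N(0,Q)$ with $Q\ne0$. If $\operatorname{tr}Q\ge2\nu^\top Q\nu$, then $\mathbb E\log|\nu+Z|>0$.*

The second shows that such steps can be found without giving up much more than half of the gain.

**Lemma 4.** *For $k\ge2$ and $0<\gamma<1/2$, there is $\eta>0$ with the following property. Let $e,w,\nu\in\mathbb R^k$ be unit vectors, and let $T_1,\dots,T_h\in\mathbb R^{k\times k}$ satisfy $\sum_jT_jT_j^\top=I$. Then $\{x:|x-e|^2\le1-\gamma\}$ contains a ball $\mathcal B$ of radius $\eta$ on which*

$$|w\cdot x|\ge\eta\qquad\text{and}\qquad\sum_j|T_jx|^2\ge2\sum_j(\nu\cdot T_jx)^2 .$$

Let $\Sigma_t$ be the posterior covariance of $\operatorname{vec}B$, and let $B_j\in\mathbb R^k$ be the $j$-th row of $B$. Put

$$L_t=1+\mathbb E_t|B|^2,\qquad H_t=-\nabla^2F_t(0),\qquad V_t(u)=\mathbb E_tf_B(u)^2,$$

$$P_{t,j}=\operatorname{Cov}_t(\theta,B_j),\qquad Q_t(u)=\sum_jP_{t,j}uu^\top P_{t,j}^\top .$$

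To leading order, $Q_t(u)$ is the covariance of $m_{t+1}-m_t$ after a small alteration $u$. When $H_t\succ0$ and $m_t\neq0$, define

$$N_t=\Big(\sum_jP_{t,j}H_t^{-1}P_{t,j}^\top\Big)^{-1/2},\qquad n_t=|H_t^{-1/2}m_t|,\qquad \nu_t=\frac{N_tm_t}{|N_tm_t|}.$$

The inverse defining $N_t$ exists whenever $\operatorname{Cov}_t\theta\succ0$, because $\sum_jg_jP_{t,j}=\operatorname{Cov}_t\theta$.

Apply Lemma 4 with $e=H_t^{-1/2}m_t/n_t$, $T_j=N_tP_{t,j}H_t^{-1/2}$, $\nu=\nu_t$, and $w$ an eigenvector for $\lambda_{\min}(H_t)$. We call $\mathcal E_t=n_tH_t^{-1/2}\mathcal B$ the *sideways ellipsoid*. Every $u\in\mathcal E_t$ satisfies

$$m_t\cdot u-\tfrac12u^\top H_tu\ge\tfrac12\gamma n_t^2, \tag{2}$$

$$\operatorname{tr}\big(N_tQ_t(u)N_t\big)\ge2\,\nu_t^\top N_tQ_t(u)N_t\nu_t, \tag{3}$$

$$\eta\, n_t\le\sqrt{\lambda_{\min}(H_t)}\,|u|\le2n_t. \tag{4}$$

### 4.2 Learning below the Midpoint

It suffices to treat $\alpha>0$. Fix $\alpha<\beta<\gamma<1/2$, and choose $0<\kappa\le\sqrt\beta/4$ such that

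$$(1-\kappa)\beta-\kappa/p_0-\kappa^2/2\ge\alpha. \tag{5}$$

**Algorithm 1** (Sideways rehearsal). In round $t$, let $\mathcal A_t=\{u\in U:F_t(u)\ge\beta G_t\}$. Use the first rule that applies, making all choices measurably.

1. *Greedy.* If $|\Sigma_t|^2\le1/t$, maximize $F_t$.
2. *Sideways.* If $H_t\succ0$, $G_t\le n_t^2$ and $\mathcal E_t\subseteq\mathcal A_t$, draw $u_t$ uniformly from $\mathcal E_t$.
3. *Wide.* Let $u_t^\circ$ be a point of largest norm in $\mathcal A_t$, and set
$$\rho_t=\kappa\min\big\{\sqrt{G_t/L_t},\ G_t/V_t(u_t^\circ)\big\}.$$
With probability $1/2$, play $u_t^\circ$. Otherwise draw a uniform unit vector $d$, and play whichever of $(1-\rho_t)u_t^\circ\pm\rho_td$ has the larger $F_t$.

**Theorem 5.** *Suppose $k\ge2$, $\mathbb E|B|^4<\infty$ and $m_1\ne0$.*

*(a) If $\pi$ has a Lebesgue density, then for every $\alpha\in(0,1/2)$, Algorithm 1 is $\alpha$-safe and learns.*

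*(b) If $\pi$ is any prior with $\operatorname{Cov}\theta\succ0$, then there is a $0$-safe policy that learns.*

*In both cases, the posterior mean converges to $B$ almost surely.*

The initial evidence $m_1$ may be arbitrarily weak. Part (b) allows priors that mix over rehearsal graphs with missing edges. For example, its covariance condition holds if one component of positive weight has a density.

### 4.3 Traps above the Midpoint

The lower bounds already appear in the simplest case. A *scalar Gaussian instance* has $h=1$, prior $B^\top\sim\mathcal N(\mu_1,\Sigma_1)$ with $\mu_1\ne0$ and $\Sigma_1\succ0$, and an interval $\mathcal S$ such that

$$\varphi'(0)\ne0,\qquad\varphi''(0)<0. \tag{6}$$

The second condition says that extra noise hurts at the status quo. It is automatic when $p_0>1/2$. Write $\mu_t$ for the posterior mean, and set

$$a=\varphi'(0)/|\varphi''(0)|,\qquad r_t=|\Sigma_t^{-1/2}\mu_t|.$$

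The number $|a|$ is small for a nearly centered interval, which is possible at any $p_0\in(0,1)$. It is also small for a half-line with $p_0$ near one, where $|a|=1/\Phi^{-1}(p_0)$.

**Theorem 6.** *Consider a scalar Gaussian instance, with $U$ as in Section 2 or $U=\mathbb R^k$, and an $\alpha$-safe policy with $\alpha\in[0,1]$. Suppose that one of the following holds:*

*(i) $\alpha>1/2$;*

*(ii) $k=1$;*

*(iii) the policy maximizes the posterior mutual information between $B$ and $O_t$ over $\alpha$-safe alterations, whenever a maximizer exists.*

*There are $a_0,\lambda>0$, depending only on $\alpha$, such that if $|a|\le a_0$, then*

$$\mathbb P\Big(\sum_t|u_t|^2<\infty\Big)\ge1-Cr_1^\lambda .$$

*Here $C$ depends on neither $\mu_1$ nor the policy. On this event, the success rate converges almost surely to $p_0<p^*(B)$.*

For $k\ge2$ and compact $U$, these instances satisfy the assumptions of Thm. 5(a). Hence the constant $1/2$ cannot be improved. Case (ii) shows that the assumption $k\ge2$ cannot be dropped. Case (iii) with $\alpha=0$ is the exact program of [1, Eqs. (5)–(6)] at $\tau=p_0$. It can fail on instances where Algorithm 1 learns while keeping a stronger promise.

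### 4.4 Regret at the Midpoint

For scalar Gaussian instances we can reach the midpoint itself and allow changing contexts. A context translates the desired interval. Let $\mathcal S_1,\mathcal S_2,\dots$ be any fixed sequence from a compact family of translates of one bounded interval, all satisfying (6). The agent sees $\mathcal S_t$ before acting, and $F_t,G_t$ are computed from it. With $U=\mathbb R^k$, the optimal success probability is the same constant $p^*=\max\varphi$ in all rounds. The Bayesian regret is

$$R_T=\sum_{t\le T}\big(p^*-\mathbb P(O_t\in\mathcal S_t)\big).$$

**Theorem 7.** *In this setting, let $k\ge2$, $0<r_1\le1/2$ and $T\ge2$. For every $\alpha\in[0,1/2]$,*

$$\inf_{\alpha\text{-safe policies}}R_T=\Theta\big(\min\{T,\ \log(T/r_1)\}\big).$$

*The constants depend only on the family of intervals. One $1/2$-safe policy attains the upper bound for all $T$.*

Thus promising half of the best improvement costs only a constant factor more than promising no harm. On the instances of Thm. 6(i) with small $r_1$, promising more than half makes the regret linear.

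### 4.5 Discussion

Safety here concerns posterior success probabilities, as in [1]. It is not a per-round guarantee under the true $B$. Algorithm 1 uses exact posteriors and global maximization, so we make no general claim about running time. The policy for Thm. 7 needs only Gaussian updates and an optimization over two scalars.

Thm. 5 is asymptotic, and it assumes a fixed context and a known status quo law. We have not settled the endpoint $\alpha=1/2$ for general priors, or the case $\alpha>0$ for priors without a density.

## 5 Related Work

Recent work on rehearsal learning weakens the structural knowledge needed for a decision, using variable orders [4] or nonparametric models [5]. Our question concerns the exploration constraint in the original formulation [1].

Incomplete Bayesian learning is a classical phenomenon [6, 7, 8]. The closest precursor of Thm. 6 is the work of Loertscher and McLennan [9], who give conditions under which a policy is drawn to an uninformative action. Harrison et al. [10] restore learning in dynamic pricing by keeping prices away from the uninformative price. Slivkins et al. [11] characterize the failure of greedy play for finite reward structures. Our contribution is the sharp fraction of the greedy improvement that is compatible with learning, which to our knowledge is new.

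Stage-wise safe linear bandits [12, 13] also constrain each round. They explore by spending a permitted loss relative to a baseline, whereas we require a gain. Their guarantees hold with high probability under the true parameter, so the results are not directly comparable. Schiffer and Sellke [14] amplify weak signals exponentially in incentivized exploration. Their constraint conditions on the recommendation alone, while ours conditions on the entire history.

Two ingredients have established precedents. The comparison of radial and total variance behind Lemma 3 is the Lamperti-type criterion for transience of zero-drift walks [15, 16]. Choosing a linear change of coordinates to enforce a trace condition appears in Peres, Popov and Sousi [17]. In addition, Lemma 9 is in the spirit of the logarithmic cost of adaptive root finding [18].

## 6 Conclusion

In the linear Gaussian setting studied here, a learner with two actionable variables can promise every round any fraction below one half of the best posterior improvement and still learn. No larger fraction can be promised in general. The direction of exploration matters: the most informative safe alteration can erode the evidence that makes later alterations safe, whereas sideways alterations sustain it.

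## A Proofs

We write $\mathbb E_t^+$ for expectation given both the history and $u_t$. The letter $\xi$ denotes a standard Gaussian scalar or vector, and $c,C$ denote positive constants that may change. For compact $U$, let $R_U=\max_{u\in U}|u|$.

We use Lévy's form of the Borel–Cantelli lemma [19]: if $X_t\in[0,1]$ is adapted, then $\sum_{t\le T}X_{t+1}\big/\sum_{t\le T}\mathbb E_tX_{t+1}\to1$ almost surely on the event that the denominator diverges.

### A.1 Geometric Lemmas

*Proof of Lemma 3.* First let $k=2$. Identify the plane with $\mathbb C$ so that $\nu=1$. Write $Z=\zeta\xi+\sigma Z'$, where $\zeta\in\mathbb C$, $\xi$ is real, $\sigma^2=\lambda_{\min}(Q)$, and $Z'$ is an independent standard planar Gaussian. The hypothesis says $\operatorname{Re}\zeta^2\le0$. Hence

$$|1+\zeta\xi|\,|1-\zeta\xi|=|1-\zeta^2\xi^2|\ge1,$$

with strict inequality almost surely if $\zeta\ne0$. By symmetry, $\mathbb E\log|1+\zeta\xi|\ge0$, strictly if $\zeta\neq0$. The average of $\log|\cdot|$ on a circle with center $z$ and radius $\varrho$ is $\log\max\{|z|,\varrho\}$. Thus adding $\sigma Z'$ strictly increases the expectation if $\sigma>0$. Since $Q\ne0$, the planar case follows.

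In general, take $\nu=e_1$ and put $b=\sum_{i\ge2}Q_{ii}$. Then $b\ge Q_{11}$ and $b>0$. Concavity of the logarithm gives

$$\log|\nu+Z|^2\ge\sum_{i\ge2:\,Q_{ii}>0}\frac{Q_{ii}}b\log\Big((1+Z_1)^2+\frac b{Q_{ii}}Z_i^2\Big).$$

The planar case applies to each pair $(Z_1,\sqrt{b/Q_{ii}}\,Z_i)$. ∎

*Proof of Lemma 4.* Consider the quadratic form $J(x)=\sum_j|T_jx|^2-2\sum_j(\nu\cdot T_jx)^2$. We have $\operatorname{tr}J=k-2$ and

$$J(e)\ge-\sum_j(\nu\cdot T_je)^2\ge-\sum_j|T_j^\top\nu|^2=-1.$$

Therefore

$$(k-2)J(e)+\operatorname{tr}J\ge0. \tag{7}$$

Now let $J$ be any nonzero quadratic form satisfying (7). Consider the points $(e+d)/2$, where $d\perp e$ is a unit vector. They span $\mathbb R^k$. Since $\gamma<1/2$, they lie in the open ball $\mathcal D=\{|x-e|^2<1-\gamma\}$. The average of $J$ over them is

$$\frac14\Big(J(e)+\frac{\operatorname{tr}J-J(e)}{k-1}\Big)=\frac{(k-2)J(e)+\operatorname{tr}J}{4(k-1)}\ge0 .$$

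If $J\le0$ on $\mathcal D$, all these points are zeros and local maxima of $J$. They then lie in its kernel, which forces $J=0$. Hence $\mathcal D$ contains a closed ball on which $J>0$ and $w\cdot x\ne0$.

This property persists under small changes of $(J,w)$. Rotate so that $e=e_1$, and normalize $|J|=1$. The pairs $(J,w)$ satisfying (7) then form a compact set, so one $\eta$ works for all of them. Any of these balls also works for $J=0$. ∎

### A.2 Two Lemmas on Information

**Lemma 8.** *If $F_t(u_t)\ge0$, then $\mathbb E_t^+G_{t+1}\ge V_t(u_t)$.*

*Proof.* We have $G_{t+1}\ge F_{t+1}(u_t)\,\mathbb I(O_t\in\mathcal S)$. By the tower property, the right side has conditional expectation

$$\mathbb E_t^+\big[f_B(u_t)\,(p_0+f_B(u_t))\big]=p_0F_t(u_t)+V_t(u_t)\ge V_t(u_t).\qquad∎$$

**Lemma 9.** *Suppose $\pi$ has a density. Under any policy, almost surely, $\sum_tf_B(u_t)^2<\infty$ implies $\sum_t|u_t|^2<\infty$.*

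*Proof.* Keep the policy fixed as a rule acting on histories. By absolute continuity, it suffices to prove the claim when $B$ has independent standard Gaussian entries. Given the history and $u_t$, we then have $Bu_t\sim\mathcal N(y_t,\sigma_t^2I)$, where

$$\sigma_t^2=u_t^\top\Lambda_t^{-1}u_t\le R_U^2,\qquad\Lambda_t=I+\sum_{s<t}u_su_s^\top .$$

The sequence $y_t$ is almost surely bounded, because the posterior mean converges. Since $\det\Lambda_{t+1}=(1+\sigma_t^2)\det\Lambda_t$, divergence of $\sum|u_t|^2$ implies divergence of $\sum\sigma_t^2$.

Fix $R$. We claim that

$$\omega(\delta):=\sup_{|y|\le R,\ 0<\sigma\le R_U}\mathbb P\big(|\varphi(y+\sigma\xi)-p_0|\le\delta\sigma\big)\to0\quad\text{as }\delta\to0 .$$

Otherwise, there are $\delta_n\to0$, $y^{(n)}\to y$ and $\sigma^{(n)}\to\sigma$ along which these probabilities are bounded below.

- If $\sigma>0$, then $\{\varphi=p_0\}$ has positive measure. This is impossible for a nonconstant analytic function.
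- If $\sigma=0$, then $\varphi(y)=p_0<\sup\varphi$, so log-concavity gives $\nabla\varphi(y)\ne0$. The variables $[\varphi(y^{(n)}+\sigma^{(n)}\xi)-\varphi(y^{(n)})]/\sigma^{(n)}$ converge to the atomless variable $\nabla\varphi(y)\cdot\xi$. They cannot keep a fixed mass in intervals of length $2\delta_n$.

This proves the claim. Put $w_t=\sigma_t^2\,\mathbb I(|y_t|\le R)$, and let $\tau$ be the first $t$ with $\sum_{s\le t}w_s\ge n$. Then

$$\mathbb E\sum_{t\le\tau}w_t\,\mathbb I\big(|f_B(u_t)|\le\delta\sigma_t\big)\le\omega(\delta)(n+R_U^2).$$

On $\{\tau<\infty,\ \sum_tf_B(u_t)^2\le\delta^2n/2\}$, the sum on the left is at least $n/2$. Markov's inequality and $n\to\infty$ give

$$\mathbb P\Big(\sum_t w_t=\infty,\ \sum_t f_B(u_t)^2<\infty\Big)\le2\omega(\delta).$$

Let $\delta\to0$ and then $R\to\infty$. ∎

### A.3 Proof of Theorem 5

We prove (a) first.

**Step 0: The algorithm is well defined and safe.** A density gives $\operatorname{Cov}\theta\succ0$. Each posterior is equivalent to $\pi$, so $\operatorname{Cov}_t\theta\succ0$. After playing $u$ and observing $o$,

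$$m_{t+1}(o)=\frac{\mathbb E_t[\theta\,\ell]}{\mathbb E_t[\ell]},\qquad\ell=\exp\big(o\cdot Bu-|Bu|^2/2\big). \tag{8}$$

The numerator is analytic in $o$. If $m_t\ne0$, it is not identically zero, because $m_{t+1}$ has mean $m_t$. By induction, almost surely $m_t\ne0$ for all $t$.

The Hessian of $F_t$ has operator norm at most $L_t$, and $|m_t|\le L_t/4$. Testing $u=m_t/L_t\in U$ gives

$$G_t\ge|m_t|^2/(2L_t). \tag{9}$$

Only the perturbed wide move needs a safety check. It lies in $U$ by convexity. Write $\varphi=\varphi(Bu)=p_0+f$. Log-concavity gives

$$\varphi\big((1-\rho)Bu\big)\ge\varphi^{1-\rho}p_0^\rho\ge\varphi-\rho\,\varphi\log(\varphi/p_0)\ge\varphi-\rho\,(f+f^2/p_0).$$

Take posterior expectations, and choose the sign that makes the first-order perturbation term nonnegative. Using $\rho_t\le\kappa$ and (5),

$$F_t(u_t)\ge(1-\rho_t)\beta G_t-\rho_tV_t(u_t^\circ)/p_0-L_t\rho_t^2/2\ge\alpha G_t .$$

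**Step 1: Exploration is summable.** By martingale convergence, $\mathbb E_t|B|^4$, $L_t$, $H_t$, $\Sigma_t$, $P_{t,j}$ and $M_t:=\mathbb E_tB$ converge almost surely. In sideways rounds, define $\rho_t=\kappa\sqrt{G_t/L_t}$. In every non-greedy round, each positive semidefinite quadratic form $q$ satisfies

$$\mathbb E_tq(u_t)\ge c\,\rho_t^2\operatorname{tr}q. \tag{10}$$

In a sideways round, this follows from $\operatorname{Cov}_t(u_t)=\eta^2n_t^2H_t^{-1}/(k+2)$ and $n_t^2\ge G_t$. In a wide round, it follows from $q(\rho_td)\le2q(u')+2q(u_t^\circ)$, where $u'$ is the perturbed move.

Take $q_t(u)=|\operatorname{Cov}_t(\operatorname{vec}B,Bu)|^2$, whose trace is $|\Sigma_t|^2$. The covariance in $q_t(u_t)$ equals $\mathbb E_t^+[\operatorname{vec}(M_{t+1}-M_t)\,O_t^\top]$. By Cauchy–Schwarz,

$$q_t(u_t)\le(h+L_tR_U^2)\,\mathbb E_t^+|M_{t+1}-M_t|^2 .$$

Since $\mathbb E\sum_t|M_{t+1}-M_t|^2\le\mathbb E|B|^2$, (10) yields

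$$\sum_{t\text{ non-greedy}}\rho_t^2\,|\Sigma_t|^2<\infty\quad\text{almost surely}. \tag{11}$$

Steps 2–6 show that $\Omega_0=\{\Sigma_\infty\ne0\}$ is null. We work on $\Omega_0$ outside null sets, and constants may depend on the sample path.

**Step 2: On $\Omega_0$, $m_t\to0$ and $\sum|u_t|^2<\infty$.** Only finitely many rounds are greedy, so $\sum\rho_t^2<\infty$ by (11). In wide rounds, Lemma 8 gives $V_t(u_t^\circ)\le2\mathbb E_tG_{t+1}$. By the definition of $\rho_t$, every non-greedy round therefore satisfies

$$G_t\le L_t\rho_t^2/\kappa^2+(2\rho_t/\kappa)\,\mathbb E_tG_{t+1}.$$

If $\sum\mathbb E_tG_{t+1}$ diverged, this would give $\sum_{t\le T}G_t=o\big(\sum_{t\le T}\mathbb E_tG_{t+1}\big)$, contradicting Lévy's lemma. Hence both $\sum\mathbb E_tG_{t+1}$ and $\sum G_t$ are finite. By (9), $m_t\to0$.

Lemma 8 also gives $\sum_t\mathbb E_t[f_B(u_t)^2]<\infty$. For every integer $j$,

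$$\mathbb E\sum_tf_B(u_t)^2\,\mathbb I\Big(\sum_{s\le t}\mathbb E_s[f_B(u_s)^2]\le j\Big)\le j .$$

Thus $\sum f_B(u_t)^2<\infty$, and Lemma 9 gives $\sum|u_t|^2<\infty$.

**Step 3: The posterior stays nondegenerate.** The martingale $\sum\varepsilon_tu_t^\top$ converges because $\sum|u_t|^2<\infty$. Hence $\sum O_tu_t^\top$ and $\sum u_tu_t^\top$ converge. The log-likelihood

$$B'\mapsto\sum_{s<t}\big(O_s\cdot B'u_s-|B'u_s|^2/2\big)$$

is therefore bounded on each ball, uniformly in $t$.

Choose $R$ so large that every posterior $\pi_t$ gives $\{|B'|\le R\}$ mass at least $1/2$, and that $\theta$ has nonsingular covariance under $\pi$ conditioned on this ball. Then

$$\pi_t\ge c\,\pi\quad\text{on }\{|B'|\le R\},\text{ for all }t. \tag{12}$$

It follows that $\lim_t\operatorname{Cov}_t\theta\succ0$. In particular, $Q_\infty(x)\ne0$ for every $x\ne0$.

**Step 4: The law of one update.** We prove two facts about the conditional law of $m_{t+1}$ given the history and $u_t$.

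*(A) Along any subsequence with $u_t/|u_t|\to x$, the law of $(m_{t+1}-m_t)/|u_t|$ converges to $\mathcal N(0,Q_\infty(x))$.*

In (8), $\ell=1+o\cdot Bu+O(|Bu|^2)$, uniformly in $Bu$ and locally uniformly in $o$. Posterior third moments are bounded, so

$$m_{t+1}(o)-m_t=\sum_jo_jP_{t,j}u_t+O(|u_t|^2).$$

Since $u_t\to0$, the conditional law of $O_t$ tends to $\mathcal N(0,I)$. This proves (A).

*(B) The sequence $\mathbb E_t^+\big[\big(\log^-(|m_{t+1}|/|u_t|)\big)^2\big]$ is bounded.*

Put $\chi(o)=u_t\cdot m_{t+1}(o)/|u_t|^2$, so that $|\chi(O_t)|\le|m_{t+1}|/|u_t|$. Differentiating (8) and using $g\cdot Bu=\theta\cdot u$ gives

$$g\cdot\nabla\chi(o)=\operatorname{Var}_o(\theta\cdot u_t)/|u_t|^2,$$

where the variance is under the posterior after observing $o$.

We have $\ell\le e^{|o|^2/2}$ everywhere, and $\ell\ge ce^{-|o|^2/2}$ on the ball in (12). The updated posterior therefore dominates $ce^{-|o|^2}\pi$ on that ball. Hence $g\cdot\nabla\chi(o)\ge ce^{-|o|^2}$.

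Integrating along lines parallel to $g$ shows that $\{o:|o|^2\le s/2,\ |\chi(o)|\le e^{-s}\}$ has volume at most $Cs^{(h-1)/2}e^{-s/2}$. The conditional density of $O_t$ is at most one. So, conditionally,

$$\mathbb P\big(|\chi(O_t)|\le e^{-s}\big)\le\mathbb P\big(2|O_t|^2>s\big)+Cs^{(h-1)/2}e^{-s/2}.$$

Integrate against $2s\,ds$. Since $\mathbb E_t^+|O_t|^4$ is bounded, (B) follows.

**Step 5: Late moves are sideways or much larger than $m_t$.** Put $x_t=u_t/|m_t|$. Safety and (9) give

$$\alpha/(2L_t)\le|x_t|+L_t|x_t|^2/2,$$

so $|x_t|$ is bounded away from zero. We claim that *if $x_t$ is bounded along a subsequence, then $H_\infty\succ0$ and all but finitely many rounds of that subsequence are sideways.*

Suppose instead that $x_t$ is bounded along infinitely many wide rounds. In a wide round with $|u_t^\circ|\ge2|m_t|$,

$$\beta G_t\le|m_t||u_t^\circ|+L_t|u_t^\circ|^2/2\le L_t|u_t^\circ|^2 .$$

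Then $\rho_t\le|u_t^\circ|/4$ and $\rho_t\le1/4$, so $|u_t|\ge|u_t^\circ|/2$. Thus $|u_t^\circ|/|m_t|$ is bounded along our rounds. Equivalently, $\mathcal A_t\subseteq\{|u|\le R'|m_t|\}$ for some $R'$.

Pass to a subsequence with $m_t/|m_t|\to\hat m$. The third derivatives of $F_t$ are uniformly bounded, so locally uniformly in $x$,

$$F_t(|m_t|x)/|m_t|^2\to\tilde F(x):=\hat m\cdot x-\tfrac12x^\top H_\infty x .$$

Hence $G_t/|m_t|^2\to\tilde G:=\max_{|x|\le R'}\tilde F>0$, and $\tilde F(x)\le\beta\tilde G$ for $|x|>R'$. The quadratic $\tilde F$ thus has a nonempty bounded set of global maximizers. This forces $H_\infty\succ0$ and $G_t/n_t^2\to1/2$.

By (2) and (4), eventually $\mathcal E_t\subseteq U$, and $F_t\ge(\gamma-o(1))G_t$ on $\mathcal E_t$. So the sideways test passes, contradicting that these rounds are wide.

The subsequence is therefore eventually sideways. Along it, (4) and $n_t\ge|m_t|/\sqrt{L_t}$ bound $\lambda_{\min}(H_t)$ away from zero. This proves the claim.

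**Step 6: The evidence cannot vanish.** Let $\mathcal K$ be the set of finite limit points of $(m_t/|m_t|,x_t)$.

Suppose first that $\mathcal K\ne\emptyset$. By Steps 3 and 5, $N_t$ converges to an invertible matrix $N_\infty$. By (4), $\mathcal K$ is compact. For $(\hat m,x)\in\mathcal K$ and $Z\sim\mathcal N(0,Q_\infty(x))$, (3) and Lemma 3 give

$$\mathbb E\log\frac{|N_\infty(\hat m+Z)|}{|N_\infty\hat m|}>0 .$$

The truncated expectation $\mathbb E\min\{K,\log(|N(\hat m+Z)|/|N\hat m|)\}$ increases with $K$. It is continuous in $(N,\hat m,x)$ for invertible $N$ and $x\neq0$. Indeed, $Z$ has a nondegenerate one-dimensional marginal, which gives local uniform integrability. By compactness, there are an integer $K\ge1$ and an invertible *rational* matrix $N$ for which the truncated expectation is at least some $\delta>0$ on $\mathcal K$. If $\mathcal K=\emptyset$, take $N=I$ and $K=1$.

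Define

$$\Delta_t=\min\big\{K,\ \log(|Nm_{t+1}|/|Nm_t|)\big\}.$$

By (B) and the lower bound on $|x_t|$, the sequence $\mathbb E_t^+\Delta_t^2$ is bounded. Every subsequence has a further subsequence of one of two kinds:

- The pair $(m_t/|m_t|,x_t)$ converges to a point of $\mathcal K$. By (A) and uniform integrability, $\lim\mathbb E_t^+\Delta_t\ge\delta$.
- We have $|x_t|\to\infty$, and $u_t/|u_t|$ converges. By (A) and uniform integrability, $\mathbb E_t^+\Delta_t\to K$.

Hence $\liminf_t\mathbb E_t^+\Delta_t>0$.

The choice of $(N,K)$ depends on the path, but it ranges over a countable set. Outside one null set, the strong law holds for all the $L^2$-bounded martingale difference sequences

$$(\Delta_t-\mathbb E_t^+\Delta_t)\,\mathbb I(\mathbb E_t^+\Delta_t^2\le j),$$

indexed by $(N,K)$ and integers $j$. Therefore $\sum_t\Delta_t=+\infty$, which gives $|Nm_t|\to\infty$. This contradicts Step 2, so $\mathbb P(\Omega_0)=0$.

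**Step 7: The policy learns.** Now $\Sigma_t\to0$ almost surely. The sequence $\operatorname{tr}\Sigma_t\le\mathbb E_t|B|^2$ is uniformly integrable, so $\mathbb E|B-M_t|^2\to0$. Hence $M_t\to B$ almost surely. Consequently $F_t\to f_B$ uniformly on $U$, and $G_t\to G^*:=p^*(B)-p_0$.

If $G^*=0$, then $0\le F_t(u_t)\le G_t\to0$. If $G^*>0$, then $\rho_t$ is bounded away from zero. In that case (11) gives $\sum_{t\text{ non-greedy}}1/t<\infty$, so non-greedy rounds have density zero.

In both cases, $T^{-1}\sum_{t\le T}F_t(u_t)\to G^*$. The strong law for the bounded martingale differences $\mathbb I(O_t\in\mathcal S)-p_0-F_t(u_t)$ proves (a).

**Part (b).** Replace $H_t$ by $L_tI$ in the definition of $\mathcal E_t$, and draw uniformly from $\mathcal E_t$ in every non-greedy round. By (4),

$$\eta|m_t|/L_t\le|u_t|\le2|m_t|/L_t\le1/2 .$$

Thus $u_t\in U$. By (2), $F_t(u_t)\ge m_t\cdot u_t-L_t|u_t|^2/2\ge0$.

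Step 1 holds with $\rho_t=|m_t|/L_t$. On $\Omega_0$, it directly gives $\sum|m_t|^2<\infty$ and $\sum|u_t|^2<\infty$, replacing Step 2. The displayed bounds replace Step 5. Steps 3, 4 and 6 are unchanged. In Step 7, $G^*>0$ forces $\theta\ne0$, since a critical point of the log-concave function $u\mapsto\varphi(Bu)$ is a maximum. So $\rho_t$ is again bounded away from zero. ∎

### A.4 Scalar Gaussian Instances

We drop the time index and put $s=\Sigma^{-1/2}\mu$, $r=|s|$, $e=s/r$ and $v=\Sigma^{1/2}u$. Let $p(y,\sigma^2)=\mathbb P(y+\sigma\xi\in\mathcal S)$. The posterior gain is

$$F(v)=p(s\cdot v,\,1+|v|^2)-p_0,$$

and the mutual information is $\frac12\log(1+|v|^2)$. Decompose $s$ parallel and perpendicular to $v$. The Gaussian update gives the next value $r'$ of $r$:

$$r'^2=|s_\perp|^2+\big(\sqrt{1+|v|^2}\,s_\parallel+|v|\,\xi\big)^2. \tag{13}$$

With $x=v/(r\sqrt{1+|v|^2})$, this implies

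$$|e+x\xi|\le r'/r\le\sqrt{1+|v|^2}\;|e+x\xi| . \tag{14}$$

**Lemma 10.** *Under (6), as $r\to0$, every $v$ with $F(v)\ge0$ has $|v|=O(r)$. Moreover, locally uniformly in $z$,*

$$F(rz)/r^2\to\tfrac12|\varphi''(0)|\,\big(a^2-|z-ae|^2\big).$$

*Both statements are uniform over the compact families of Section 4.4.*

*Proof.* For $\mathcal S=[l,l']$, the derivative $-\partial_\sigma p(0,\sigma^2)$ has the sign of $l'e^{-l'^2/2\sigma^2}-le^{-l^2/2\sigma^2}$, where an infinite endpoint contributes zero. By (6), this is positive at $\sigma=1$. It stays positive for $\sigma\ge1$. This is immediate when $l\le0\le l'$, and otherwise follows from monotonicity of the ratio of the two terms.

Also, $|p(s\cdot v,1+|v|^2)-p(0,1+|v|^2)|\le r$. Hence $F(v)\ge0$ forces $v\to0$ as $r\to0$. The heat equation $\partial_{\sigma^2}p=\frac12\partial_y^2p$ gives

$$F(v)=\varphi'(0)\,s\cdot v-\tfrac12|\varphi''(0)|\,|v|^2+O\big((s\cdot v)^2+|v|^4\big). \tag{15}$$

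Both claims follow, with uniformity by compactness. ∎

*Proof of Theorem 6.* Consider a round in which $r_t$ is small and $\sum_{i<t}|v_i|^2\le1$. Since $\Sigma_{i+1}^{-1}\preceq(1+|v_i|^2)\Sigma_i^{-1}$, we have $\Sigma_t\succeq\Sigma_1/3$. By Lemma 10, all alterations with nonnegative gain then lie in $U$, and every $\alpha$-safe move satisfies

$$|x-ae|^2\le a^2(1-\alpha)+o(1).$$

In particular, $|x|\le3|a|$. In each of the three cases, there is $\alpha'>1/2$, depending only on $\alpha$, such that $(e\cdot x)^2\ge\alpha'|x|^2$ for small $r$:

- In (i), any $\alpha'\in(1/2,\alpha)$ works, by the displayed inequality.
- In (ii), $x$ is parallel to $e$.
- In (iii), the policy maximizes $|v|$. So $x$ tends to $a(1+\sqrt{1-\alpha})e$, the point of the limiting ball farthest from the origin.

Choose $\lambda\in(0,1)$ with $(2-\lambda)\alpha'>1$. If $a_0$ is small enough, Taylor expansion gives

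$$\mathbb E|e+x\xi|^\lambda=1+\tfrac\lambda2\big(|x|^2-(2-\lambda)(e\cdot x)^2\big)+O(|x|^3)\le1-2c|x|^2 .$$

For small $r$, we have $|v|^2\le2r^2|x|^2$. Thus, by (14), for all sufficiently small $r$,

$$\mathbb E_t^+r'^\lambda\le(1+|v|^2)(1-2c|x|^2)\,r^\lambda\le r^\lambda-c\,r^\lambda|x|^2\le r^\lambda-|v|^2 .$$

Hence there is $\delta\in(0,1)$, independent of $\mu_1$ and of the policy, such that

$$X_t=r_t^\lambda+\sum_{i<t}|v_i|^2$$

is a nonnegative supermartingale when stopped on reaching $[\delta,\infty)$. By the maximal inequality, it reaches that set with probability at most $r_1^\lambda/\delta$.

Otherwise, $\sum|v_t|^2\le1$ and $\Sigma_t\succeq\Sigma_1/3$ for all $t$, so $\sum|u_t|^2<\infty$. Whenever $u_t\to0$, the success rate tends to $p_0$ almost surely. Finally, $p^*(B)>p_0$ because $\theta\ne0$ almost surely. ∎

*Proof of Theorem 7.* All constants depend only on the family of intervals. Let $y^*$ be the center of the current interval. By (6) and compactness, $|y^*|$ and $|a|$ are bounded above and away from zero.

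**The policy.** Let $d\perp e$ be a unit vector. By Lemma 3, $\mathbb E\log|e+z\xi|>0$ for $z=a(e+d)/2$. By continuity and compactness, there are $\epsilon\in(0,1)$ and $K,\delta>0$ such that

$$\mathbb E\min\{K,\log|e+z_*\xi|\}\ge2\delta\qquad\text{for }z_*=a\big(e+(1-\epsilon)d\big)/2 .$$

Note that $|z_*-ae|^2<a^2/2$. By Lemma 10 and (14), there is $r_*>0$ such that, whenever $r<r_*$, the move $v=rz_*$ is $1/2$-safe and satisfies

$$\mathbb E_t^+\min\{K,\log(r'/r)\}\ge\delta. \tag{16}$$

Play this sideways move when $r<r_*$, and play greedily otherwise. A greedy move exists because $\mathcal S_t$ is bounded.

**Regret in greedy rounds.** Let $W=e^{-r^2/4}$. For any move, a Gaussian integral in (13) gives

$$\mathbb E_t^+W'=W\,\big(1+|v|^2/2\big)^{-1/2}\exp\Big(-\frac{(s\cdot v)^2}{8+4|v|^2}\Big)\le W. \tag{17}$$

When $r\ge r_*$, substituting $v=ar_*^2s/r^2$ in (15) shows $G_t\ge c$, provided $r_*$ is small enough. Since $F(v)\le|s\cdot v|+|v|^2$, the factor multiplying $W$ in (17) is at most some $e^{-c_1}<1$ in every greedy round.

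Let $\tau_0<\tau_1<\cdots$ be the greedy rounds. Optional stopping yields

$$\mathbb E[W_{\tau_j};\,\tau_j<\infty]\le e^{-c_1j}. \tag{18}$$

The move $v=y^*s/r^2$ shows that a greedy round has conditional regret at most $\min\{1,C/r^2\}$. By (18), $\mathbb P(\tau_j<\infty,\ r_{\tau_j}^2\le2c_1j)\le e^{-c_1j/2}$. Hence round $\tau_j$ contributes at most $C/(j+1)$ in expectation. Greedy rounds up to $T$ therefore contribute $O(\log T)$.

**The number of sideways rounds.** Let $\Psi(r)=\max\{0,K+\log(r_*/r)\}$. In a sideways round, $\Psi\ge K$, so (16) gives $\mathbb E_t^+\Psi(r')\le\Psi(r)-\delta$.

In a greedy round, $r'\ge r_*|1+(e\cdot x)\xi|$ by (14). The density of $1+y\xi$ on $[-1/2,1/2]$ is bounded uniformly in $y$. Hence $\mathbb E_t^+\Psi(r')^2\le C$. Moreover, $\Psi(r')>0$ implies $W'\ge c$. Cauchy–Schwarz, Markov's inequality and (17) give $\mathbb E_t^+\Psi(r')\le C\sqrt W$. Summing over rounds and using (18),

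$$\delta\,\mathbb E[\#\text{ sideways rounds}]\le\Psi(r_1)+C\sum_{j\ge0}e^{-c_1j/2}\le C\log(1/r_1).$$

Each such round costs at most one. Together with $R_T\le T$, this proves the upper bound.

**Lower bound.** Every move has conditional regret at least $c/(1+r^2)$. If $|s\cdot v-y^*|\ge|y^*|/2$, the regret is at least a constant. Otherwise $|v|\ge|y^*|/(2r)$, and

$$p(s\cdot v,1+|v|^2)\le p(y^*,1+|v|^2)\le p^*-c\min\{1,|v|^2\}.$$

By Jensen's inequality, $R_T\ge\sum_{t\le T}c/(1+\mathbb Er_t^2)$.

Because $\mathcal S_t$ is bounded, $F(v)\ge0$ bounds both $|v|$ and $|s\cdot v|$. With Lemma 10 and (13), every $0$-safe move therefore satisfies

$$\mathbb E_t^+r'^2=r^2+(s\cdot v)^2+|v|^2\le r^2+C\min\{1,r^2\}.$$

Thus $\mathbb Er_t^2\le Ct$, which gives $R_T\ge c\log T$. Also $\mathbb Er_t^2\le(1+C)^{t-1}r_1^2$, which gives $R_T\ge c\min\{T,\log(1/r_1)\}$. Together these prove the lower bound. ∎
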